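# Likelihood Maximization for List-Mode Emission Tomography With Events and Voxels Updated in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

Abstract—**Byrne proved convergence of an iterative algorithm that contains the bin-mode and list-mode *expectation maximization* (EM) algorithms and the *maximum a posteriori* (MAP) method with gamma priors. Each of its steps uses all the data and all the voxels. Under his hypotheses on the parameters, we extend the theorem to the incremental form of the algorithm, with arbitrary blocks of data and of voxels. If each datum and each voxel is used infinitely often, the iterates trace a path of finite length and converge to a minimizer of the penalized cross-entropy. Waiting times may be unbounded, and minimizers may be nonunique and have zero entries. After $p$ complete sweeps the distance to the limit is $O(1/p)$ and the error in the objective is $O(1/p^2)$, with constants that may depend on the problem, the start and the order. Both exponents are sharp. If the limit is strictly complementary, convergence is geometric in $p$.**

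Index Terms—**Block-iterative algorithm, emission tomography, incremental EM, list-mode reconstruction.**

## I. Introduction

In *list-mode* emission tomography the data are a record of individual detected events. The EM algorithm shares each event among the voxels that might have produced it, and then estimates each intensity from the shares that the voxel received. Byrne [1] placed this method [2], the bin-mode EMML algorithm [3], [4] and the gamma-prior MAP method [5] in one family. He proved that every member converges to a minimizer, whether or not the minimizer is unique.

The list is long, so it is natural to process only part of it at each step. Ordered-subset methods, such as the block-iterative variant in [1], generally fail to converge to a minimizer on noisy data. The *incremental* EM method [6], [7] instead keeps the old shares of the events that it is not revisiting. One may also wish to revise only some of the voxels.

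We show that Byrne's theorem holds for every such scheme in which no event or voxel is permanently abandoned. This condition on the order is also necessary, if the order is to succeed on all problems of a given size with at least two voxels. We strengthen the conclusion as well, to finite path length with sharp rates.

Section II reviews earlier convergence proofs, and Section III recalls the theorem of [1]. Section IV states our result, and Section V lists particular cases. Section VI gives examples concerning sharpness. The proof, which is self-contained, occupies the Appendix.

## II. A Brief History of Convergence Proofs for Incremental EM

Convergence of the EMML iterates without a uniqueness assumption was proved in [8], using results of Csiszár and Tusnády [9]. That proof and the one in [1] show that a Kullback–Leibler distance from any minimizer to the iterates decreases. Related arguments bound the error in the objective by $O(1/k)$; see [10] and, for regularized multiplicative updates, [11]. All of this concerns steps that use the whole problem.

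Neal and Hinton [6] viewed incremental EM as block minimization of one function of the parameters and the shares. We use their function. Hsiao, Rangarajan and Gindi [7] developed the method for emission tomography under the name COSEM, and a list-mode version appears in [12]. The analyses of Gunawardana and W. Byrne [13] and of Ahn *et al.* [14] treat cyclic passes through the data. They give conditions for cluster points to be stationary, and a single limit then follows from a further property such as strict convexity. Karimi *et al.* [15] give stationarity bounds in expectation for randomly sampled data.

General results on block minimization do not settle the question. Even for smooth convex functions and cyclic order, the iterates can fail to converge [16]. Luo and Tseng [17] allow nonunique minimizers for a class of composite functions, with almost cyclic or greedy order. For proportional response in markets, a related but different iteration, Kolumbus, Levy and Nisan [18] prove convergence to the solution set when waiting times are bounded.

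The closest models for our proof are linear. Amemiya and Ando [19] treated unrestricted products of orthogonal projections, and Güntürk and Thao [20] proved that in finite dimensions the resulting paths have finite length. From this work we borrow induction on the number of operators in use. Our iteration is nonlinear, and the function that it decreases is not differentiable where a voxel vanishes. To our knowledge, its convergence under the hypotheses below was not previously known.

## III. Overview of the Relevant Algorithms

Write $\mathrm{KL}(a,b)=a\log(a/b)+b-a$, with $\mathrm{KL}(0,b)=b$ and $\mathrm{KL}(a,0)=+\infty$ for $a>0$. For arrays, sum over the entries. Throughout, $y_1,\dots,y_N$ are positive, $P$ is a nonnegative $N$ by $J$ matrix with no zero row or column, $s_j=\sum_nP_{nj}$, $\beta_j$ is real and $\gamma_j\ge0$. We minimize, over $x\ge0$,

$$G(x)=\mathrm{KL}(y,Px)+\sum_j\beta_j\,\mathrm{KL}(\gamma_j,x_j).\tag{3.1}$$

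Put $c_j=\beta_j\gamma_j$ and $d_j=s_j+\beta_j$. Apart from a constant,

$$G(x)=\sum_jd_jx_j-\sum_ny_n\log(Px)_n-\sum_jc_j\log x_j.\tag{3.2}$$

The share of datum $n$ that the image $x$ assigns to voxel $j$ is

$$R(x)_{nj}=y_nP_{nj}x_j/(Px)_n .$$

*Byrne's Algorithm:*

$$x_j^{k+1}=d_j^{-1}\Big(c_j+\sum_nR(x^k)_{nj}\Big).\tag{3.3}$$

Theorem 5.1 of [1] states that (3.3) converges to a minimizer of $G$ from every $x^0>0$, provided that $c_j\ge0$ and $d_j>0$ for all $j$.

The EMML algorithm is the case $\beta_j=0$, and the MAP method is the case $\beta_j,\gamma_j>0$. In list mode each row of $P$ is one event, $y_n=1$, $\gamma_j=0$, and $d_j$ is the probability of detecting an emission from voxel $j$.

## IV. The Iterative Algorithm

A *control* is a sequence of sets $B_k\subseteq\{1,\dots,N\}$ of rows and $V_k\subseteq\{1,\dots,J\}$ of voxels.

*Algorithm 4.1:* Choose $x^0>0$ and set $r^0=R(x^0)$. For $k=0,1,\dots$ let

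$$r^{k+1}_{nj}=\begin{cases}R(x^k)_{nj},&n\in B_k,\\ r^k_{nj},&n\notin B_k,\end{cases}\qquad
x_j^{k+1}=\begin{cases}d_j^{-1}\big(c_j+\sum_nr^{k+1}_{nj}\big),&j\in V_k,\\ x_j^k,&j\notin V_k.\end{cases}\tag{4.1}$$

The control is *fair* if each row belongs to infinitely many $B_k$ and each voxel to infinitely many $V_k$. A fair control divides time into *sweeps*. Set $k(0)=0$, and let $k(p+1)$ be the least integer such that steps $k(p),\dots,k(p+1)-1$ use every row and every voxel. Sweeps may be arbitrarily long. The path length remaining after $p$ sweeps is

$$\Lambda_p=\sum_{k\ge k(p)}\|x^{k+1}-x^k\|.$$

**Theorem 4.1:** Assume that $\beta_j\gamma_j\ge0$ and $s_j+\beta_j>0$ for all $j$. For every fair control and every $x^0>0$, Algorithm 4.1 has the following properties.

1. The length $\Lambda_0$ is finite, and $x^k$ converges to a nonnegative minimizer $x^\infty$ of $G$.
2. There is a constant $C$ such that, for $p\ge1$ and $k\ge k(p)$,
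$$\|x^k-x^\infty\|\le\Lambda_p\le C/p,\qquad G(x^k)-G(x^\infty)\le C/p^2 .$$
3. If $\partial_jG(x^\infty)>0$ whenever $x_j^\infty=0$ (strict complementarity), then $\Lambda_p\le C\theta^p$ for some $C$ and some $\theta\in(0,1)$.

The limit and the constants may depend on the problem, on $x^0$ and on the control.

## V. Some Particular Cases of the Algorithm

### A. Full Blocks

If every step uses all rows and voxels, then (4.1) is (3.3) and $k(p)=p$. Part 1 therefore contains Theorem 5.1 of [1].

### B. COSEM and Incremental List-Mode EM

Let $V_k$ contain all voxels, and take $B_k$ from a fixed partition of the rows. Only the column sums of $r$ over each part need be stored. Cyclic choice gives COSEM and its list-mode and gamma-prior forms. The theorem permits any other fair choice, including one made by inspecting the iterates. In the MAP case all minimizers are positive, so part 3 always applies.

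### C. Blocks of Voxels

If $B_k$ contains all rows, the algorithm applies (3.3) to the voxels in $V_k$ only. With one voxel at a time, this is the simplest space-alternating method of Fessler and Hero [21]. A region of interest may be updated ever more often than the background without loss of convergence.

## VI. Three Simple Examples

*Fairness is necessary.* Let $J\ge2$ and consider a control that is not fair. Let $j$ be a voxel used only finitely often, if there is one, and any voxel otherwise. Take all $P_{nl}=y_n=1$ and $\gamma_l=0$, with $d_j=1$ and $d_l=1/2$ for $l\ne j$. By (3.2), every minimizer has $x_j=0$. However, either $x^k_j$ or one of the shares $r^k_{nj}$ is eventually a positive constant. Hence $x_j^k$ stays away from zero.

*The exponents are sharp.* Take full blocks, $\beta=0$, $y=x^0=(1,1)^T$ and

$$P=\begin{pmatrix}1/2&1\\1/2&0\end{pmatrix}.$$

Then $x_1^k+x_2^k=2$ and $1/x_2^{k+1}=1/x_2^k+1/2$. Thus $x_2^k=2/(k+2)$ and $G(x^k)=-\log(1-(k+2)^{-2})$, while $\min G=0$.

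*The monotonicity used in [1] is lost.* Take $P=(1\ \ 1)$, $y=1$, $\beta=0$ and $x^0=(1,1)^T$. Updating only the first voxel gives $x^1=(1/2,1)^T$. For the minimizer $\hat x=(1,0)^T$ we have $\mathrm{KL}(\hat x,x^1)>\mathrm{KL}(\hat x,x^0)$.

## VII. Closing Remarks

Under the hypotheses of [1], a fair order of processing can affect which minimizer is reached and how long a sweep takes, but it cannot prevent convergence. Our rates count sweeps and have constants that are not uniform, so they do not say which order is fastest. Also, although stored shares may be arbitrarily old, each new share in (4.1) is computed from the current image. We make no claim about delays between reading the image and storing the share.

## Appendix: Proof of the Theorem

We first show that every cluster point is optimal. We then bound the length of the path near a cluster point, and deduce that the path cannot leave it.

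### A. Reduction and Descent

Replace $x_j$ by $d_jx_j$ and $P_{nj}$ by $P_{nj}/d_j$. This does not change the shares. For each $j$ with $c_j>0$, adjoin a row with datum $c_j$ whose only nonzero entry is a one in column $j$, and put it in every $B_k$. This row always assigns $c_j$ to voxel $j$. We may therefore assume $d_j=1$ and $c_j=0$. Dropping a constant, we have

$$G(x)=\sum_jx_j-\sum_ny_n\log(Px)_n,\qquad x_j\partial_jG(x)=x_j-\sum_nR(x)_{nj}.\tag{A.1}$$

This function is convex.

Let $\mathcal I$ be the disjoint union of the rows and the voxels. A step of (4.1) can be carried out one row at a time and then one voxel at a time. From now on a *step* uses a single index of $\mathcal I$, and $z^k=(r^k,x^k)$ is the state after $k$ such steps. The interval $[s,t)$ consists of the steps leading from $z^s$ to $z^t$. Each original sweep is an interval that uses every index.

The states lie in the compact set of $(r,x)\ge0$ with $\sum_jr_{nj}=y_n$ and $x_j\le Y$, where $Y=\max(\sum_ny_n,\max_jx_j^0)$. Always $x^k>0$, and $r^k_{nj}>0$ exactly when $P_{nj}>0$. Define

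$$H(z)=G(x)+\mathrm{KL}(r,R(x))=\sum_{P_{nj}>0}r_{nj}\log\frac{r_{nj}}{P_{nj}x_j}+\sum_jx_j-\sum_ny_n\log y_n .$$

*Fact 1:* We have $z^{k+1}-z^k\to0$, and $(Px^k)_n\ge\delta$ for some $\delta>0$ and all $k,n$. At a cluster point, $r_{nj}>0$ implies $x_j>0$.

Indeed, let primes denote values after a step. By the first expression for $H$, a row step lowers $H$ by $\mathrm{KL}(r,r')$. By the second, a voxel step lowers it by $\mathrm{KL}(x',x)$. Each decrease is at least $\|z'-z\|^2/(2Y)$, and $G$ is bounded below on our compact set. This gives the first assertion. The second follows from $G(x^k)\le H(z^0)$. The third holds because $\mathrm{KL}(r^k_{nj},R(x^k)_{nj})$ is bounded and $R(x^k)_{nj}\le y_nP_{nj}x^k_j/\delta$.

### B. The Cluster Points

The functions

$$\psi_n(z)=\sum_jr_{nj}P_{nj}x_j\Big/\sum_jr_{nj}^2$$

are continuous on our compact set. Substitution gives the next fact.

*Fact 2:* Just after row $n$ is used, $\psi_n=(Px)_n/y_n\ge\delta/y_n$, and $\psi_nr_{nj}=P_{nj}x_j$ for all $j$.

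For $S\subseteq\mathcal I$, let $\Phi_S(z)$ be the vector consisting of all the $\psi_n(z)$ and of the products $r_{nj}x_j$ for rows $n\notin S$ and all $j$.

**Lemma A.1:** As $s\to\infty$, $\Phi_S(z^t)-\Phi_S(z^s)\to0$, uniformly over intervals $[s,t)$ that use only indices in $S$.

*Proof:* We use induction on $|S|$, the empty set being trivial. Suppose the assertion fails for $S$. Take a sequence of such intervals, with $s\to\infty$, on which the difference stays away from zero. The variables belonging to indices outside $S$ are constant on each interval. Passing to a subsequence, we may assume that these constants converge.

The entries of $\Phi_S$ are among those of $\Phi_{S\setminus\{i\}}$. By induction, $\Phi_S$ changes by $o(1)$ on subintervals that omit some $i\in S$. So we may assume that our intervals use all of $S$. Let $s'$ be the first time at which $[s,s')$ has done so. By Fact 1 and uniform continuity, one step changes $\Phi_S$ by $o(1)$. Hence $\Phi_S(z^{s'})-\Phi_S(z^s)\to0$.

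Let $\Omega$ be the set of subsequential limits of states $z^k$ with $s'\le k\le t$, along our sequence of intervals. We claim that each point of $\Omega$ satisfies

$$r_{nj}(\psi_nr_{nj}-P_{nj}x_j)=0\quad(n\in S,\text{ all }j),\qquad x_j=\sum_nr_{nj}\quad(j\in S).\tag{A.2}$$

For a row $n\in S$, let $k'\le k$ be the time just after its last use. The first equation holds at $k'$, by Fact 2. On $[k',k)$ the share $r_{nj}$ is constant, while $\psi_n$ and $r_{nj}x_j$ change by $o(1)$, by induction for $S\setminus\{n\}$. The first equation follows.

For a voxel $j\in S$, define $k'$ in the same way. The second equation holds at $k'$, and $x_j$ is constant on $[k',k)$. Consider a row $n$ used in this interval. Its first use changes $r_{nj}$ by $o(1)$. Just after its first and last uses, $r_{nj}=P_{nj}x_j/\psi_n$. The two values of $\psi_n$ are at least $\delta/y_n$ and differ by $o(1)$, by induction for $S\setminus\{j\}$. So each $r_{nj}$ changes by $o(1)$, and (A.2) is proved.

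Next we show that $\Phi_S(\Omega)$ is finite. Consider the points of $\Omega$ with a given pattern $\mathcal F=\{(n,j):r_{nj}>0\}$, and let $Q$ be $P$ with its entries outside $\mathcal F$ set to zero. Call $x_j$ *free* if $j\in S$ and $j$ occurs in $\mathcal F$. All coordinates occurring in $\mathcal F$ are positive, by Fact 1. The coordinates that are not free are the same at all these points, being either zero or limits fixed above. So are the rows of $r$ outside $S$.

For $n\in S$, (A.2) gives $\psi_nr_{nj}=Q_{nj}x_j$, and hence $y_n\psi_n=(Qx)_n$. Consider the convex function of the free coordinates

$$\sum_jx_j-\sum_{n\in S}y_n\log(Qx)_n-\sum_{(n,j)\in\mathcal F,\ n\notin S}r_{nj}\log x_j .$$

At each of our points its partial derivatives are $1-\sum_nr_{nj}/x_j=0$, so each point minimizes it. By strict convexity of $-\log$, the argument of every logarithm is the same at all these points. These arguments and the fixed variables determine $\Phi_S$. There are finitely many patterns, so $\Phi_S(\Omega)$ is finite.

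By compactness, the distance from $\Phi_S(z^k)$ to this finite set tends to zero, uniformly for $s'\le k\le t$. Since single steps change $\Phi_S$ by $o(1)$, it stays near one element of the set throughout $[s',t]$. Thus $\Phi_S(z^t)-\Phi_S(z^s)\to0$, a contradiction. ∎

Taking $S=\mathcal I$, we see that $\psi_n(z^k)$ converges. Its limit $\psi_n^\infty$ is positive, by Fact 2. Put

$$a_{nj}=P_{nj}/\psi_n^\infty,\qquad \sigma_j=\sum_na_{nj}.$$

**Lemma A.2:** Each $\sigma_j\le1$. If $\sigma_j<1$, then $x_j^k$ tends to zero geometrically in the number of sweeps. At every cluster point $(\bar r,\bar x)$ we have $\bar r_{nj}=a_{nj}\bar x_j$, $(P\bar x)_n=y_n\psi_n^\infty$ and $\partial_jG(\bar x)=1-\sigma_j$, and $\bar x$ minimizes $G$.

*Proof:* Fix $j$, and let $\xi_n$ be the value of $x_j$ at the latest use of row $n$. By Fact 2, $r_{nj}=(1+o(1))a_{nj}\xi_n$.

If $\sigma_j>1$, there is $\rho>1$ such that every late use of $j$ gives $x_j'\ge\rho\min_n\xi_n$. The positive number $\min(x_j,\xi_1,\dots,\xi_N)$ then never decreases. It grows by at least the factor $\rho$ once $j$, and after that all rows, have been used. This contradicts boundedness. If $\sigma_j<1$, the same argument with maxima gives decay by a fixed factor in every two late sweeps.

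The derivation of (A.2) applies with $S=\mathcal I$ to any cluster point. Thus $\bar r_{nj}$ is either $0$ or $a_{nj}\bar x_j$, and

$$\bar x_j=\sum_n\bar r_{nj}\le\sigma_j\bar x_j\le\bar x_j.$$

Equality forces $\bar r_{nj}=a_{nj}\bar x_j$ and $(1-\sigma_j)\bar x_j=0$. Summing over $j$ gives $(P\bar x)_n=y_n\psi_n^\infty$. Therefore $\partial_jG(\bar x)=1-\sigma_j\ge0$, with equality where $\bar x_j>0$. Since $G$ is convex, $\bar x$ is a minimizer. ∎

### C. A Lemma on Lengths

The next lemma concerns only sequences of numbers. Over a finite stretch of time, attach to each time nonnegative numbers $\mu_i$ (*residuals*) and $E_S$ (*energies*), for $i\in\mathcal I$ and nonempty $S\subseteq\mathcal I$. Attach to each step nonnegative numbers $\ell_i$ (*movements*) and $f$ (an *error*). In a statement about a step, $\mu_i$ and $E_S$ are the values before it, and $\Delta$ denotes the change that it causes. Put

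$$M_S=\max_{i\in S}\mu_i,\quad D_S=\sum_{i\in S}\mu_i\ell_i,\quad \chi_S=f+\sum_{i\notin S}\ell_i,\quad T=f+\sum_{i}\ell_i .$$

We write $T(I)$, $D_S(I)$ and so on for sums over the steps of an interval $I$. A superscript indicates time.

**Lemma A.3:** Suppose that, for some $K\ge1$, all $i$ and all nonempty $S$,

$$\ell_i\le\mu_i,\qquad|\Delta\mu_i|\le KT,\tag{A.3}$$
$$M_S^2/K\le E_S\le KM_S^2,\tag{A.4}$$
$$\Delta E_S\le-\tfrac12D_S+K(M_S\chi_S+\chi_S^2).\tag{A.5}$$

Then, for every interval $I=[s,t)$ and nonempty $S$,

$$T(I)\le C\big(M_S^s+\chi_S(I)\big),\tag{A.6}$$

where $C$ depends only on $K$ and $|\mathcal I|$.

*Proof:* All constants in this proof depend only on $K$ and $|\mathcal I|$. We first show, with $0/0=0$, that

$$\sum_{k\in I}D^k_S/M^k_S\le C\big(M_S^s+\chi_S(I)\big).\tag{A.7}$$

Let $W=\sqrt{E_S}$ and $A=W+K^{3/2}\chi_S$. By (A.4) and (A.5), $(W')^2\le A^2-D_S/2$. Hence $W'\le A$ and $D_S\le4A(A-W')$. If $\chi_S\le M_S$, then $A\le CM_S$. Otherwise $D_S/M_S\le|S|\chi_S$, by (A.3). In both cases $D_S/M_S\le C(A-W'+\chi_S)$. On summing, the terms $W-W'$ telescope, and we obtain (A.7).

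We now prove (A.6) by induction on $|S|$, together with

$$T(I)\le C\big(\tau+\chi_S(I)+D_S(I)/\tau\big)\quad\text{for all }\tau>0.\tag{A.8}$$

For empty $S$, (A.8) holds because $T=\chi_S$. Let $S$ be nonempty, and assume (A.8) for its proper subsets, with constant $C_0$.

Cut $I$ into consecutive *stages*. A stage that begins with $M_S=M$ ends with the first step that brings its total of $T$ to at least $M/(2K)$. It is then called *complete*. The last stage may be incomplete. If $M=0$, the stage is a single step, with $T=\chi_S$.

Consider a stage $I'$ with $M>0$, and choose $i\in S$ with $\mu_i=M$ at its start. By (A.3), before each of its steps we have $\mu_i\ge M/2$ and $M_S\le3M/2$. Hence $\ell_i(I')\le2D_S(I')/M$. Now (A.8) for $S\setminus\{i\}$ gives, for all $\tau>0$,

$$T(I')\le C_0\big(\tau+\chi_S(I')+2D_S(I')/M+D_S(I')/\tau\big).\tag{A.9}$$

If the stage is complete, choose $\tau=M/(4KC_0)$. Then $C_0\tau\le T(I')/2$, and so

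$$T(I')\le C\big(\chi_S(I')+D_S(I')/M\big).\tag{A.10}$$

Within the stage, $1/M\le3/(2M_S^k)$. Summing (A.10) and using (A.7) proves (A.6) for the union $[s,s')$ of the complete stages. An incomplete stage contributes at most

$$M_S^{s'}/(2K)\le M_S^s/(2K)+T([s,s'))/2.$$

This proves (A.6) for $I$.

To obtain (A.8) for $S$, split $I$ at the first time, if any, at which $M_S\le\tau$. Apply (A.6) to the later part. In the earlier part every stage has $M>\tau$. Apply (A.10) to its complete stages and (A.9) to its incomplete stage, if there is one. Adding these bounds gives (A.8). ∎

### D. Coordinates Near a Cluster Point

Fix a cluster point $\bar z=(\bar r,\bar x)$. Call a voxel *bright* if its entry in $\bar x$ is positive, and *dark* otherwise. In this subsection and the next, $l$ denotes a bright voxel and $j$ a dark one. By Lemma A.2, $\sigma_l=1$ and $\sum_l\bar r_{nl}=y_n$.

Consider arrays indexed by the pairs $(n,l)$ with $P_{nl}>0$, with the inner product $\langle v,w\rangle=\sum\bar r_{nl}v_{nl}w_{nl}$. Let $\mathbf 1_n$ be the indicator of row $n$. For a state near $\bar z$, define

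$$e_{nl}=\frac{r_{nl}}{a_{nl}x_l}-1,\qquad u_n=\langle e,\mathbf 1_n\rangle/y_n .$$

We attach a subspace $U_i$ to each index.

- For a row $n$, it consists of the arrays supported on row $n$ and orthogonal to $\mathbf 1_n$.
- For a bright $l$, it consists of the multiples of the indicator of column $l$.
- For a dark $j$, it consists of the multiples of $b_j$, where $b_j=\sum_n(a_{nj}/y_n)\mathbf 1_n$ if $\sigma_j=1$, and $b_j=0$ if $\sigma_j<1$.

Let $\Pi_i$ and $\Pi_S$ be the orthogonal projections onto $U_i$ and $\sum_{i\in S}U_i$. For dark $j$, put $g_j=\langle e,b_j\rangle$ and

$$m_{0j}=\sum_nr_{nj}-x_j,\qquad m_{nj}=a_{nj}(1+u_n)x_j-r_{nj},$$
$$q_j=\sum_{n\ge1}|m_{nj}|,\qquad\nu_j=|m_{0j}|+q_j .$$

The numbers $m_{0j}$ and $m_{nj}$ measure the changes pending in $x_j$ and $r_{nj}$. When $\sigma_j=1$,

$$m_{0j}+\sum_{n\ge1}m_{nj}=x_jg_j.\tag{A.11}$$

Let $\epsilon>0$ be small, and consider a stretch of time during which $\|z-\bar z\|\le\epsilon^2$. Then $e=O(\epsilon^2)$ and $x_j\le\epsilon^2$. Until $\epsilon$ is fixed in Subsection F, *implied constants are independent of $\epsilon$ and of time*. Define the residuals

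$$\mu_n=\|\Pi_ne\|,\qquad\mu_l=\|\Pi_le\|,\qquad\mu_j=|g_j|+\nu_j/\epsilon .$$

We now define the movements for each kind of step and compute its effect. Movements not mentioned are zero, and $\ell=\sum_i\ell_i$.

*A step at a bright voxel $l$.* Set $\ell_l=\mu_l$. On column $l$, the array $\Pi_le$ equals $\lambda=\sum_na_{nl}e_{nl}$. The step gives $x_l'=(1+\lambda)x_l$, so $\Delta e_{nl}=-\lambda(1+e_{nl})/(1+\lambda)$. Also $\Delta m_{nj}=a_{nj}x_j\Delta u_n$. Thus

$$\Delta e=-\Pi_le+O(\epsilon^2\ell),\qquad\Delta m_{nj}=O(\epsilon^2\ell),\qquad\Delta m_{0j}=0.\tag{A.12}$$

*A step at a row $n$.* Set $\ell_n=\mu_n$, and $\ell_j=|m_{nj}|$ for every dark $j$. After the step, $r'_{nl}=a_{nl}(1+u_n')x_l$ and $r'_{nj}=a_{nj}(1+u_n')x_j$. The row sum is unchanged, so

$$\Big(\sum_la_{nl}x_l+\sum_ja_{nj}x_j\Big)\Delta u_n=\sum_la_{nl}x_l(e_{nl}-u_n)-\sum_jm_{nj}.$$

The factor on the left is $y_n+O(\epsilon^2)$. The first sum on the right vanishes if $x_l$ is replaced by $\bar x_l$, so it is $O(\epsilon^2\mu_n)$. Moreover $\Delta e=-\Pi_ne+(\Delta u_n)\mathbf 1_n$ and $\Delta r_{nj}=m_{nj}+a_{nj}x_j\Delta u_n$. Hence

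$$\begin{gathered}\Delta e=-\Pi_ne-\sum_j\frac{m_{nj}}{y_n}\mathbf 1_n+O(\epsilon^2\ell),\\ m'_{nj}=0,\qquad m'_{0j}=m_{0j}+m_{nj}+O(\epsilon^2\ell).\end{gathered}\tag{A.13}$$

The other entries of $m$ do not change.

*A step at a dark voxel $j$.* Set $\ell_j=|m_{0j}|$. Here $\Delta x_j=m_{0j}$, so

$$\Delta e=0,\qquad m'_{0j}=0,\qquad\Delta m_{nj}=a_{nj}m_{0j}+O(\epsilon^2\ell).\tag{A.14}$$

The other columns of $m$ do not change.

These formulas and $\sigma_j\le1$ give the following.

*Fact 3:* At every step, $\Delta z=O(\ell)$ and $\Delta e=O(\ell)$. No $\nu_j$ increases by more than $O(\epsilon^2\ell)$.

Because of old shares, a dark voxel can move against the sign of $g_j$. The key observation is that such a move cancels pending changes of the opposite sign.

*Fact 4:* For small $\epsilon$, a step at a dark voxel $j$ satisfies at least one of the following:

(a) $\ell_j=O(|\Delta\nu_j|)$;

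(b) $\sigma_j=1$, $m_{0j}g_j\ge0$ and $\mu_j\le2|g_j|$.

To prove this, suppose that $m_{0j}>0$. The negative case is symmetric and the zero case is trivial. By (A.14),

$$\nu_j'=\sum_{n\ge1}|m_{nj}+a_{nj}\ell_j|+O(\epsilon^2\ell_j).$$

If $\sigma_j<1$, then $\Delta\nu_j\le-(1-\sigma_j-O(\epsilon^2))\ell_j$, which gives (a).

Now let $\sigma_j=1$. If $g_j\ge0$ and $\nu_j\le2x_j|g_j|$, then $\mu_j\le(1+2\epsilon)|g_j|$, and (b) holds. Otherwise, by (A.11), the negative $m_{nj}$ have total absolute value

$$(\nu_j-x_jg_j)/2\ge\nu_j/4\ge\ell_j/4 .$$

So some $m_{nj}\le-\ell_j/(4N)$. For this $n$ we have $a_{nj}>0$, since $P_{nj}=0$ implies $m_{nj}=0$. Cancellation in this term yields

$$\Delta\nu_j\le-\big(2\min\{a_{nj},1/(4N)\}-O(\epsilon^2)\big)\ell_j,$$

and (a) follows.

### E. The Energies

Define the error of a step by

$$f=\epsilon\ell+\epsilon^{-1}\sum_j|\Delta\nu_j|.$$

Put $h_j=-\sum_{n\ge1}(m_{nj}/y_n)\mathbf 1_n$. To first order, this is the effect on $e$ of the changes pending in the shares of voxel $j$. For nonempty $S$, with sums over the dark voxels in $S$, let

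$$v=\Pi_S\Big(e+\sum_{j\in S}h_j\Big),\qquad E_S=\|v\|^2+\sum_{j\in S}\Big(\frac{\nu_j^2}{\epsilon^2}+\frac12\mu_jq_j\Big).$$

**Lemma A.4:** For all sufficiently small $\epsilon$, (A.3)–(A.5) hold with $K$ independent of $\epsilon$.

*Proof:* For dark $j$, both $\ell_j$ and $q_j$ are at most $\nu_j\le\epsilon\mu_j$. So (A.3) follows from the definitions and Fact 3. Write $M=M_S$ and $\chi=\chi_S$. Since $h_j=O(q_j)$,

$$v=\Pi_Se+O(\epsilon M).\tag{A.15}$$

On the finite-dimensional space $\sum_{i\in S}U_i$, the function $\max_{i\in S}\|\Pi_i\cdot\|$ is a norm. Also $\Pi_ie=\Pi_i\Pi_Se$ for $i\in S$, and $|g_j|=\|b_j\|\,\|\Pi_je\|$. Hence $M$ is bounded above and below by constant multiples of $\|\Pi_Se\|+\sum_{j\in S}\nu_j/\epsilon$. With (A.15), this gives (A.4) for small $\epsilon$.

To prove (A.5), let $\mathcal R$ stand for any quantity that is $O(M\chi+\chi^2)$. We use repeatedly that $\epsilon\ell\le f\le\chi$. For dark $j\in S$,

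$$|\Delta(\nu_j^2/\epsilon^2)|\le2Mf+f^2,\qquad q_j'|\Delta\mu_j|\le\epsilon(M+f)\,O(\ell+f).$$

Both are of type $\mathcal R$. Therefore

$$\Delta E_S=\Delta\|v\|^2+\tfrac12\sum_{j\in S}\mu_j\Delta q_j+\mathcal R.\tag{A.16}$$

Suppose first that the step uses a row or a bright voxel $i$. At a row step, $\Delta h_j=(m_{ij}/y_i)\mathbf 1_i$, which cancels the term belonging to $j\in S$ in (A.13). The terms belonging to $j\notin S$ are $O(\chi)$. So in both cases

$$\Delta\Big(e+\sum_{j\in S}h_j\Big)=-\Pi_ie+O(\chi),\qquad\Delta q_j=-\ell_j+O(\epsilon^2\ell).$$

If $i\notin S$, then $\|\Pi_ie\|=\ell_i\le\chi$, and $\Delta\|v\|^2=\mathcal R$. If $i\in S$, then $\Delta v=-\Pi_ie+O(\chi)$, and (A.15) gives

$$\Delta\|v\|^2=-2\langle v,\Pi_ie\rangle+\mu_i^2+\mathcal R=-\mu_i\ell_i+\mathcal R.$$

In either case, (A.16) gives (A.5).

Suppose next that the step uses a dark voxel $j$. If $j\notin S$, then $\Delta E_S=D_S=0$. Let $j\in S$. Then $D_S=\mu_j\ell_j$ and $\Delta q_j\le\ell_j+O(\epsilon^2\ell)$. By (A.16), it suffices to prove

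$$\Delta\|v\|^2\le-\mu_j\ell_j+\mathcal R.$$

In case (a) of Fact 4, $\ell_j=O(\chi)$, so both $\Delta\|v\|^2$ and $\mu_j\ell_j$ are of type $\mathcal R$. In case (b), (A.14) gives $\Delta v=-m_{0j}b_j+O(\chi)$. We have $\langle v,b_j\rangle=g_j+O(\epsilon M)$ and $\ell_j^2\le\epsilon M\ell_j\le M\chi$. Hence

$$\Delta\|v\|^2=-2|g_j|\ell_j+\mathcal R\le-\mu_j\ell_j+\mathcal R.\qquad∎$$

### F. Convergence and Rates

Write $M=M_{\mathcal I}$. Let $I=[s,t)$ be an interval with $z^s,\dots,z^t$ in the ball of radius $\epsilon^2$ about $\bar z$. The total variation of a nonnegative sequence is at most its initial value plus twice the sum of its increases. Applying this to each $\nu_j$ and using Fact 3, we find

$$f(I)\le JM^s+O(\epsilon)\,\ell(I).$$

Lemmas A.3 and A.4, with $S=\mathcal I$, give $\ell(I)\le C(M^s+f(I))$, where $C$ is independent of $\epsilon$. Now fix $\epsilon$ so small that the term $O(\epsilon)\ell(I)$ can be absorbed on the left. By Fact 3,

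$$\sum_{k\in I}\|z^{k+1}-z^k\|\le C_1M^s.\tag{A.17}$$

We apply the usual trapping argument for descent methods (compare [22]). Near $\bar z$, $M$ is a Lipschitz function of the state, and it vanishes at $\bar z$. Choose $s$ so that $\|z^s-\bar z\|+C_1M^s<\epsilon^2/2$ and all steps from time $s$ on are shorter than $\epsilon^2/2$. If $z^s,\dots,z^t$ are in the ball, then (A.17) gives $\|z^t-\bar z\|<\epsilon^2/2$, so $z^{t+1}$ is in the ball too. The path therefore never leaves the ball, and it has finite length. It converges to its cluster point $\bar z$, and Lemma A.2 completes the proof of part 1.

For the rates, let $\Lambda(s)=\sum_{k\ge s}\|z^{k+1}-z^k\|$. After $p$ sweeps this dominates $\Lambda_p$, up to a constant from the rescaling. For all large $s$, we have $\Lambda(s)\le C_1M^s$.

Let $[s,t)$ be a late sweep, and put $L=\Lambda(s)-\Lambda(t)$ and $(r,x)=z^s$. For every row $n$ and every voxel $j$, the functions $r_{nj}-R(x)_{nj}$ and $x_j-\sum_nr_{nj}$ are Lipschitz near $\bar z$. Each vanishes just after the corresponding index is used. With (A.1), this gives

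$$r-R(x)=O(L),\qquad x_j\partial_jG(x)=O(L).\tag{A.18}$$

So $M^s$ differs by $O(L)$ from the value of $M$ at the state $(R(x),x)$. At that state,

$$e_{nl}=u_n=(P\bar x)_n/(Px)_n-1 .$$

Thus $\mu_n$ and $m_{nj}$ vanish there for every row $n$. By (A.18), $\mu_l$ and $m_{0j}$ are $O(L)$. Finally, $g_j=O(\|Px-P\bar x\|)$, and $g_j=0$ if $\sigma_j<1$.

Under the hypothesis of part 3, every dark voxel has $\sigma_j<1$. Then $M^s=O(L)$, so $\Lambda(s)\le C(\Lambda(s)-\Lambda(t))$. Each late sweep reduces $\Lambda$ by a fixed factor, which proves part 3.

In general, $\nabla G(\bar x)\cdot(x-\bar x)\ge0$, and at late times $|x_j-\bar x_j|\le x_j$ for every voxel. Hence

$$\sum_ny_n\frac{((Px)_n-(P\bar x)_n)^2}{(Px)_n(P\bar x)_n}=(\nabla G(x)-\nabla G(\bar x))\cdot(x-\bar x)\le\sum_jx_j|\partial_jG(x)|=O(L).$$

It follows that $M^s=O(\sqrt L)$, and so

$$\Lambda(s)^2\le C\big(\Lambda(s)-\Lambda(t)\big).$$

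Unless $\Lambda(t)=0$, this gives $1/\Lambda(t)\ge1/\Lambda(s)+1/C$. Therefore $\Lambda_p=O(1/p)$.

Lastly, Taylor's formula and Lemma A.2 give

$$G(x^k)-G(\bar x)=\sum_j(1-\sigma_j)x_j^k+O(\|x^k-\bar x\|^2).$$

The sum decays geometrically in the number of sweeps, by Lemma A.2. After $p$ sweeps the remainder is $O(1/p^2)$. This proves part 2 and completes the proof of the theorem. ∎

## References

[1] C. Byrne, "Likelihood maximization for list-mode emission tomographic image reconstruction," *IEEE Trans. Med. Imag.*, vol. 20, 2001.

[2] L. Parra and H. Barrett, "List-mode likelihood: EM algorithm and image quality estimation demonstrated on 2-D PET," *IEEE Trans. Med. Imag.*, vol. 17, 1998.

[3] L. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imag.*, vol. 1, 1982.

[4] K. Lange and R. Carson, "EM reconstruction algorithms for emission and transmission tomography," *J. Comput. Assist. Tomogr.*, vol. 8, 1984.

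[5] K. Lange, M. Bahn, and R. Little, "A theoretical study of some maximum likelihood algorithms for emission and transmission tomography," *IEEE Trans. Med. Imag.*, vol. 6, 1987.

[6] R. Neal and G. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants," in *Learning in Graphical Models*, M. Jordan, Ed. Kluwer, 1998.

[7] I.-T. Hsiao, A. Rangarajan, and G. Gindi, "A provably convergent OS-EM like reconstruction algorithm for emission tomography," *Proc. SPIE*, vol. 4684, 2002.

[8] Y. Vardi, L. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, 1985.

[9] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, suppl. 1, 1984.

[10] P.-C. Aubin-Frankowski, A. Korba, and F. Léger, "Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM," in *Proc. NeurIPS*, 2022.

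[11] T. Modrzyk, E. Bretin, and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

[12] P. Khurd, I.-T. Hsiao, A. Rangarajan, and G. Gindi, "A globally convergent regularized ordered-subset EM algorithm for list-mode reconstruction," *IEEE Trans. Nucl. Sci.*, vol. 51, 2004.

[13] A. Gunawardana and W. Byrne, "Convergence theorems for generalized alternating minimization procedures," *J. Mach. Learn. Res.*, vol. 6, 2005.

[14] S. Ahn, J. Fessler, D. Blatt, and A. Hero, "Convergent incremental optimization transfer algorithms: Application to tomography," *IEEE Trans. Med. Imag.*, vol. 25, 2006.

[15] B. Karimi, H.-T. Wai, E. Moulines, and M. Lavielle, "On the global convergence of (fast) incremental expectation maximization methods," arXiv:1910.12521, 2019.

[16] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022.

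[17] Z.-Q. Luo and P. Tseng, "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory Appl.*, vol. 72, 1992.

[18] Y. Kolumbus, M. Levy, and N. Nisan, "Asynchronous proportional response dynamics: Convergence in markets with adversarial scheduling," arXiv:2307.04108, 2023.

[19] I. Amemiya and T. Ando, "Convergence of random products of contractions in Hilbert space," *Acta Sci. Math. (Szeged)*, vol. 26, 1965.

[20] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[21] J. Fessler and A. Hero, "Space-alternating generalized expectation-maximization algorithm," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[22] H. Attouch, J. Bolte, and B. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.
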